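\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\sM{\mathsf M}
\newcommand\dt{\,\mathrm dt}
\newcommand\NLP{\mathrm{NLP}^s}
\newcommand\tot[1]{[\![#1]\!]}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\dv{div}
\DeclareMathOperator\tr{tr}

\begin{document}

\title{A Sobolev threshold for the space-time phase-field fracture\\
complementarity model of a notched body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

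\begin{abstract}
Khimin, Lankeit, Steinbach and Wick posed planar phase-field fracture as a space-time minimization problem with phase-field in $H^1(I,H^2(\Omega))$ and derived its KKT system. Their derivation works in $H^1(I,H^s(\Omega))$ for all $1<s\le2$. We show that $s=3/2$ is a barrier for solvability. If the initial phase-field describes a notch and $s\ge3/2$, then no nonzero load that is $H^1$ in time and has an initial direction admits a KKT point or a local minimizer. This holds on bounded Lipschitz domains and for loads of any size. For an explicit class of notches no initial direction is needed, and for $s=2$ the only continuous load with a KKT point is then zero. The exponent is sharp. On smooth domains whose clamped and loaded boundary parts do not meet, there is a unique minimizer for every $1<s<3/2$, provided that the load is small, regular and starts from zero, and that the initial phase-field is stable with Laplacian of bounded variation.

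\noindent\textbf{AMS:} 49K20, 49J40, 74R10, 35B65
\end{abstract}

\section{Introduction}

Phase-field models of brittle fracture go back to the variational theory of \cite{FM} and its regularization in \cite{BFM}. A displacement $u$ is coupled to a phase-field $\varphi$, and the constraint $\dot\varphi\le0$ keeps cracks from healing. This constraint is usually discretized in time or penalized. Khimin, Lankeit, Steinbach and Wick \cite{KLSW} keep it exact. They treat the minimization of the time integral of the energy as a nonlinear program (NLP) in Banach spaces, verify a constraint qualification, and derive a Karush--Kuhn--Tucker (KKT) system. Without its complementarity condition, this system then serves as the constraint of an upper level control problem.

The choice of function space is central in \cite{KLSW}. The authors take $\varphi\in H^1(I,H^2(\Omega))$, and they give a counterexample to the constraint qualification in the customary parabolic space. They do not address whether minimizers exist. Their derivation of the KKT system uses $H^2$ only through its embedding into $H^1\cap L^\infty$, so $H^2$ can be replaced by $H^s$ with $s>1$. Our objective is to find out how large $s$ can be before the KKT system loses its solutions.

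Earlier work suggests an answer. In obstacle problems, the time derivative has a kink along a smooth moving free boundary, and a kink belongs to $H^s$ exactly for $s<3/2$. For convex rate-independent evolutions with a gradient term, rates in $H^1(\Omega)$ are obtained in \cite{RSS,AS}. In plasticity with hardening, the rates gain half a derivative in the interior; see \cite{BFS} and the references there. These evolutions are causal. The model of \cite{KLSW} is not, since its multiplier satisfies a terminal condition. Its time discretization is an $N$-membranes problem \cite{CV,ARS,SY}, for which regularity up to $C^{1,1}$ is known for fixed $N$. We need estimates for the rescaled gaps between the membranes that are uniform in $N$. For nonexistence, we can assume neither that a free boundary occurs nor that it is regular.

Our main results are the following. Stable phase-fields, notches and steep notches are introduced in Definition~\ref{def:notch}. A steep notch arises, for example, when the multiplier of a sharp crack is replaced by a constant density on a thin strip.
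\begin{itemize}
\item \emph{Nonexistence} (Theorem~\ref{thm:non}). Let $\Omega$ be Lipschitz, let $\varphi_0$ be a notch and let $3/2\le s\le2$. No nonzero load that is $H^1$ in time and has an initial direction admits a KKT point. For steep notches this holds for every nonzero load that is $H^1$ in time and, if $s=2$, for every nonzero continuous load.
\item \emph{Sharpness} (Theorem~\ref{thm:ex} and Corollary~\ref{cor:threshold}). For smooth domains with separated boundary conditions, regular stable initial data and small regular loads starting from zero, there is a unique minimizer for all $1<s<3/2$. The load need not be monotone. If in addition $\varphi_0$ is a steep notch and the load is nonzero, the problem is solvable if and only if $s<3/2$.
\item \emph{Optimal control} (Corollary~\ref{cor:control}). For a steep notch, the complementarity condition omitted from the control problem of \cite{KLSW} fails at every feasible point with a nonzero continuous control.
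\end{itemize}
To our knowledge, neither side of the threshold was known. The endpoint $s=3/2$ rests on a regularity gap: a nonnegative $H^{3/2}$ function whose Laplacian agrees with an $L^4$ function in its positivity set is locally in $H^2$. We prove this with the Hopf differential, which is used for functions with measure-valued Laplacian in \cite{Rod}. The gap is related to Wolff's theorem on planar harmonic measure \cite{Wol}, which we do not use. The estimate below the threshold combines a Lewy--Stampacchia inequality, as in \cite{ARS}, and an $L^1$ contraction in the spirit of \cite{BS} with an energy inequality for ordered solutions.

Section~\ref{sec:setting} states the problem and its KKT system. Nonexistence is proved in Section~\ref{sec:non} and existence in Section~\ref{sec:ex}. Section~\ref{sec:upper} combines the two and treats the upper level problem. Section~\ref{sec:concl} concludes.

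\section{The space-time problem in a scale of Sobolev spaces}\label{sec:setting}

In this section we fix the setting and collect some facts about the elastic subproblem.

\subsection{Notation}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain, $\Gamma_D$ and $\Gamma_N$ are disjoint, nonempty, relatively open subsets of $\partial\Omega$, and $I=[0,T]$. We put
\[
V_u=\{u\in H^1(\Omega;\R^2):u|_{\Gamma_D}=0\},\qquad Q=L^2(\Gamma_N;\R^2),\qquad
Y^s=L^2(I,V_u)\times H^1(I,H^s(\Omega)),
\]
where $1<s\le2$. The symmetric gradient is $e(u)$, and $\CC e=2\mu e+\lambda(\tr e)I_2$ with $\mu>0$ and $\lambda>-\frac23\mu$. The degradation function is $g_\kappa(\varphi)=(1-\kappa)\varphi^2+\kappa$ with $0<\kappa<1$. After rescaling $x$, $u$ and the load, we may take the toughness $G_c$ and the length $\varepsilon$ of \cite{KLSW} equal to one. The energy is then
\[
E(q,u,\varphi)=\frac12\int_\Omega g_\kappa(\varphi)\,\CC e(u):e(u)+\frac12\|1-\varphi\|_{H^1}^2-(q,u)_{\Gamma_N}.
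\]
We write $A=-\Delta+1$, with $\langle Av,\psi\rangle=(v,\psi)_{H^1}$. In local statements, $A$ acts in the sense of distributions. A functional is nonnegative if it is nonnegative on nonnegative functions. The $L^p$ norm is $\|\cdot\|_p$, the indicator of a set $S$ is $\chi_S$, and $a^\pm=\max\{\pm a,0\}$. We often use that the derivative of a Sobolev function vanishes a.e.\ on each of its level sets.

For $\varphi\in L^\infty(\Omega)$ and $q\in Q$, let $u=u[\varphi,q]\in V_u$ be the solution of
\[
\int_\Omega g_\kappa(\varphi)\,\CC e(u):e(\psi)=(q,\psi)_{\Gamma_N}\quad\text{for all }\psi\in V_u .
\]
It exists and is unique by Korn's inequality. The crack driving force is
\[
F[\varphi,q]=(1-\kappa)\,\varphi\,\CC e(u):e(u),\qquad u=u[\varphi,q].
\]
It is homogeneous of degree two in $q$.

\subsection{Problem statement and KKT system}

\begin{problem}[$\NLP$]
Given $q\in L^2(I,Q)$ and $\varphi_0\in H^2(\Omega)$ with $0\le\varphi_0\le1$, solve
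\[
\min_{(u,\varphi)\in Y^s} f(u,\varphi):=\int_I E(q(t),u(t),\varphi(t))\dt
\quad\text{s.t.}\quad \varphi(0)=\varphi_0,\quad \dot\varphi\le0 .
\]
\end{problem}

The case $s=2$ is the forward problem of \cite{KLSW}. We abbreviate
\[
v=1-\varphi,\qquad w=-\dot\varphi,\qquad F(t)=F[\varphi(t),q(t)].
\]

\begin{definition}
A feasible pair $(u,\varphi)\in Y^s$ is a \emph{KKT point} if $u(t)=u[\varphi(t),q(t)]$ for a.e.\ $t$ and
\begin{equation}\label{eq:KKT}
l(t):=\int_t^T(Av-F)\dt'\ge0\ \text{ in }H^s(\Omega)^*,\qquad
\langle l(t),w(t)\rangle=0\qquad\text{for a.e.\ }t\in I .
\end{equation}
\end{definition}

This is the system (KKT\,1)--(KKT\,5) of \cite{KLSW}. Indeed, the $\varphi$-component of their stationarity condition is
\[
\int_I\langle F-Av,\Phi\rangle\dt-\langle l_1,\Phi(0)\rangle+\int_I\langle l_2,\dot\Phi\rangle\dt=0
\quad\text{for all }\Phi\in H^1(I,H^s(\Omega)).
\]
Inserting $\Phi(t)=\Phi(0)+\int_0^t\dot\Phi$ shows that it is equivalent to $l_2=l$ and $l_1=-l(0)$. In particular,
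\begin{equation}\label{eq:parts}
\int_I\langle F-Av,\Phi\rangle\dt=-\int_I\langle l,\dot\Phi\rangle\dt\qquad\text{if }\Phi(0)=0 .
\end{equation}

\begin{lemma}\label{lem:KKT}
Every local minimizer of $\NLP$ is a KKT point. Every KKT point satisfies $0\le\varphi\le1$, and hence $F\ge0$.
\end{lemma}

\begin{proof}
The first claim follows as in \cite[Section~3]{KLSW}. The functional $f$ is continuously differentiable because $H^s\hookrightarrow H^1\cap L^\infty$. The constraint derivative $\Phi\mapsto(\Phi(0),-\dot\Phi)$ is onto $H^s\times L^2(I,H^s)$, so multipliers exist.

Clearly $\varphi\le\varphi_0\le1$. Let $\Theta\in C^\infty(\R)$ be nondecreasing, negative on $(-\infty,0)$ and zero on $[0,\infty)$. Since $s>1$, we can use $\Phi=\Theta(\varphi)$ in \eqref{eq:parts}. The right hand side vanishes, because $|\dot\Phi|\le Cw$. Thus
\[
\int_{I\times\Omega}\bigl(F\,\Theta(\varphi)+\Theta'(\varphi)|\nabla\varphi|^2-(1-\varphi)\Theta(\varphi)\bigr)=0 .
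\]
All three terms are nonnegative, and the last is positive where $\varphi<0$.
\end{proof}

\subsection{Notches and the driving force}

\begin{definition}\label{def:notch}
A function $\varphi_0\in H^2(\Omega)$ with $0\le\varphi_0\le1$ is \emph{stable} if $A(1-\varphi_0)=m_0$ in $H^1(\Omega)^*$ for some $0\le m_0\in L^\infty(\Omega)$. A stable $\varphi_0$ is a \emph{notch} if $m_0\not\equiv0$ and $m_0=0$ on some disc in $\Omega$. A notch is \emph{steep} if there is $\delta>0$ such that $m_0>\delta$ a.e.\ on $\{m_0>0\}$.
\end{definition}

If $\varphi_0$ is stable, the constant pair $(0,\varphi_0)$ is a KKT point for $q=0$. For the optimal phase-field profile of a sharp crack, $A(1-\varphi_0)$ is a measure on the crack, and $\varphi_0\notin H^2$. Notches are the counterparts of this profile in $H^2$. For example, let $\Omega$ be smooth or convex, and let $K$ be a thin rectangle with $0<|K\cap\Omega|<|\Omega|$. Then
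\begin{equation}\label{eq:example}
\varphi_0=1-\frac{A^{-1}\chi_K}{\|A^{-1}\chi_K\|_\infty}
\end{equation}
is a steep notch with $\min\varphi_0=0$ and $m_0\in BV(\Omega)$. The rectangle may meet $\partial\Omega$.

We use the following unique continuation theorem \cite{LNW}. Consider the Lam\'e system on a connected open set, with locally Lipschitz coefficients satisfying $\mu(x)>0$ and $\lambda(x)+2\mu(x)>0$. An $H^1_{\rm loc}$ solution that vanishes on a disc vanishes identically.

\begin{lemma}\label{lem:force}
\textup{(a)} For $\Omega'\Subset\Omega$, the map $F[\cdot,\cdot]\colon C^{1/4}(\overline\Omega)\times Q\to C(\overline{\Omega'})$ is Lipschitz on bounded sets.

\textup{(b)} Let $\varphi\in H^{3/2}(\Omega)$ be such that $A(1-\varphi)$ is locally bounded in $\Omega$ and vanishes on a disc $B$. If $F[\varphi,q]=0$ in $B$, then $q=0$.
\end{lemma}

\begin{proof}
(a) Let $u_i=u[\varphi_i,q_i]$. The energy estimate bounds $u_i$ in $H^1$, and it bounds $u_1-u_2$ in $H^1$ by $C(\|\varphi_1-\varphi_2\|_\infty+\|q_1-q_2\|_Q)$. Now apply the interior Schauder estimate for systems in divergence form \cite[Chapter~5]{GM}, first to $u_i$ and then to
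\[
\dv\bigl(g_\kappa(\varphi_1)\CC e(u_1-u_2)\bigr)=\dv\bigl((g_\kappa(\varphi_2)-g_\kappa(\varphi_1))\CC e(u_2)\bigr).
\]

(b) Elliptic regularity gives $\varphi\in C^1(\Omega)$. Since $A\varphi=1$ in $B$, there is a smaller disc on which $\varphi\ne0$. There $e(u)=0$, so $u$ agrees with a rigid motion. Unique continuation, applied to the difference, gives $e(u)=0$ in $\Omega$. Hence $(q,\psi)_{\Gamma_N}=0$ for all $\psi\in V_u$, and $q=0$.
\end{proof}

\section{Nonexistence of KKT points for $s\ge3/2$}\label{sec:non}

We first show that a rate in $H^{3/2}$ is locally in $H^2$. This reduces the KKT system to relations between scalar functions of time at almost every point. These relations turn out to contradict the maximum principle.

\subsection{A regularity gap}

No assumption on the set $\{w>0\}$ is made in the next lemma. Recall that $H^{3/2}$ functions in the plane are continuous.

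\begin{lemma}\label{lem:gap}
Let $U\subset\R^2$ be open, $0\le w\in H^{3/2}_{\rm loc}(U)$ and $b\in L^4_{\rm loc}(U)$. If $-\Delta w=b$ in $D=\{w>0\}$, then $w\in H^2_{\rm loc}(U)$.
\end{lemma}

\begin{proof}
We may assume $b=0$ outside $D$.

\emph{Step 1: $\nu:=\Delta w+b$ is a nonnegative measure carried by $\{w=0\}$.}
Let $0\le\zeta\in C_c^\infty(U)$ and $h_\delta(r)=\min\{1,(r-\delta)^+/\delta\}$. The function $\zeta h_\delta(w)\in H^1$ has compact support in $D$. Testing with it and dropping a nonnegative term gives
\[
\int h_\delta(w)\nabla w\cdot\nabla\zeta\le\int b\,\zeta\,h_\delta(w).
\]
As $\delta\to0$ this becomes $\langle\nu,\zeta\rangle\ge0$. By assumption, $\nu=0$ in $D$.

\emph{Step 2: the Hopf differential is continuous.}
For $\zeta$ as above, $\zeta\nu\in H^{-1/2}(\R^2)$. The map $h\mapsto w(\cdot+h)$ is continuously differentiable near $h=0$, with values in $H^{1/2}$ of a neighbourhood of $\supp\zeta$. Therefore
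\[
h\mapsto\langle\zeta\nu,w(\cdot+h)\rangle=\int\zeta(x)\,w(x+h)\,\mathrm d\nu(x)
\]
is differentiable at $0$. The two expressions agree because mollifications of $w$ converge locally both uniformly and in $H^{1/2}$. By Step~1 this function is nonnegative and vanishes at $0$. Hence $\langle\nu,\zeta\partial_jw\rangle=0$ for $j=1,2$. By linearity this holds for all complex-valued test functions $\zeta$.

Put $\omega=\frac12(\partial_1-i\partial_2)w$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. The identity
$-\int\omega^2\,\bar\partial\zeta=\frac12\langle\Delta w,\zeta\omega\rangle$
holds for smooth $w$, and both sides are continuous on $H^{3/2}_{\rm loc}$. We conclude that
\[
\bar\partial(\omega^2)=-\tfrac12\,b\,\omega\quad\text{in }U .
\]
Since $\omega\in H^{1/2}_{\rm loc}\subset L^4_{\rm loc}$, the right hand side is in $L^2_{\rm loc}$, and so $\omega^2\in H^1_{\rm loc}$. Then $\omega\in L^{12}_{\rm loc}$ and $b\omega\in L^3_{\rm loc}$. Thus $\omega^2$ has a continuous representative $H\in W^{1,3}_{\rm loc}$.

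\emph{Step 3: $w\in C^1(U)$.}
On a small disc around a point where $H\ne0$, there is a square root $R$ of $H$ with $R,1/R\in W^{1,3}$. Multiplication by $1/R$ is bounded on $L^2$ and on $H^1$, hence on $H^{1/2}$. So $\omega/R$ is an $H^{1/2}$ function with values $\pm1$. Integer-valued $H^{1/2}$ functions on a disc are constant \cite[Appendix~B]{BBM}. Therefore $\omega$ has a continuous representative on $\{H\ne0\}$. Since $|\omega|^2=|H|$, its extension by zero is continuous on $U$.

\emph{Step 4: conclusion.}
The zeros of $w$ are minima. Hence the open set $O=\{\nabla w\ne0\}$ is contained in $D$, and $w\in H^2_{\rm loc}(O)$. Put
\[
\vartheta_\delta=(1-\delta/|\nabla w|)^+,\qquad P_\delta=\vartheta_\delta\nabla w,
\]
both extended by zero outside $O$. The field $P_\delta$ vanishes near $U\setminus O$, so $P_\delta\in H^1_{\rm loc}(U)$. For $|\xi|>\delta$, the derivative of $\xi\mapsto(1-\delta/|\xi|)\xi$ is symmetric with eigenvalues $1$ and $1-\delta/|\xi|$. Thus, almost everywhere,
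\[
|DP_\delta|\le\chi_O|D^2w|,\qquad
\det DP_\delta=\vartheta_\delta\det D^2w=\tfrac12\vartheta_\delta\bigl(b^2-|D^2w|^2\bigr).
\]
Since the Jacobian is a divergence, $|\int\zeta^2\det DP_\delta|\le2\int|\zeta||\nabla\zeta||P_\delta||DP_\delta|$ for real $\zeta\in C_c^\infty(U)$. Young's inequality gives
\[
\int_O\zeta^2\vartheta_\delta|D^2w|^2\le2\int\zeta^2b^2+16\int|\nabla\zeta|^2|\nabla w|^2 .
\]
By monotone convergence, $\int_O\zeta^2|D^2w|^2<\infty$. So $P_\delta$ is bounded in $H^1_{\rm loc}(U)$, and it converges uniformly to $\nabla w$.
\end{proof}

\subsection{Pointwise form of the KKT system}

For the rest of this section we assume that
\begin{equation}\label{eq:R}\tag{R}
\text{either}\quad s=2,\qquad\text{or}\quad \tfrac32\le s<2\ \text{ and }\ q\in H^1(I,Q).
\end{equation}
Given a KKT point, let $a=Av$, regarded as a distribution in $\Omega$, and let $z=\varphi_0-\varphi$. If $\varphi_0$ is stable, then
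\begin{equation}\label{eq:z}
z(t)\ge0,\qquad Az(t)=a(t)-m_0\quad\text{in }\Omega .
\end{equation}

\begin{proposition}\label{prop:point}
Assume \eqref{eq:R}, let $\varphi_0$ be stable and let $(u,\varphi)$ be a KKT point. Then $a\in H^1(I,L^2(\Omega'))$ for all $\Omega'\Subset\Omega$. For a.e.\ $x\in\Omega$, the functions $a$, $z$ and $F$ of $t$ at the point $x$ have the following properties, for every $M\in\R$ and $t\in I$.
\begin{enumerate}
\item[\textup{(i)}] $a$ is absolutely continuous, $a(0)=m_0(x)$ and $a\ge0$. If $F\ge M$ a.e.\ in an interval, then $\min\{a,M\}$ is constant there.
\item[\textup{(ii)}] If $F\le M$ a.e.\ in $(0,t)$, then $a(t)\le\max\{m_0(x),M\}$. If also $m_0(x)>M$, then $a(t)=m_0(x)$ and $z(t)=0$.
\item[\textup{(iii)}] If $a=0$ on $[0,t]$, then $F=0$ a.e.\ in $(0,t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:adot}
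\dot a=Aw\in L^2(I\times\Omega'),\qquad \dot a=0\ \text{ a.e.\ on }\{w=0\}.
\end{equation}
This is clear for $s=2$. Let $s<2$. Since $H^{3/2}\hookrightarrow C^{1/4}(\overline\Omega)$, Lemma~\ref{lem:force}(a) gives $F\in H^1(I,L^4(\Omega'))$. For $0\le\psi\in C_c^\infty(\Omega)$, the function $\rho=\langle l,\psi\rangle$ therefore lies in $H^2(I)$, and $\ddot\rho=\langle\dot F-Aw,\psi\rangle$. Let $J$ be the set of times at which $w(t)>0$ on $\supp\psi$. For $t\in J$, the function $\psi$ is bounded by a multiple of $w(t)$. So \eqref{eq:KKT} gives $\rho=0$ a.e.\ in $J$, and hence $\dot\rho=\ddot\rho=0$ a.e.\ in $J$.

Let $\psi$ run through the standard mollifiers with rational centres and radii. We find that $Aw(t)=\dot F(t)$ in $\{w(t)>0\}$ for a.e.\ $t$. Lemma~\ref{lem:gap} gives $w(t)\in H^2_{\rm loc}(\Omega)$. Hence $Aw=\dot F\chi_{\{w>0\}}$, which proves \eqref{eq:adot}.

Inside $\Omega$, the multiplier is now the function $l(t,x)=\int_t^T(a-F)\dt'\ge0$. For a cutoff $0\le\zeta\le1$ we have $0\le\langle l,\zeta w\rangle\le\langle l,w\rangle=0$, so $lw=0$ a.e. Fix $x$ outside a null set given by Fubini's theorem. Then $a$, $z$ and $l$ are absolutely continuous in $t$, and $\dot a=\dot z=0$ a.e.\ on $\{l>0\}$. Also $F-a=\dot l=0$ a.e.\ on $\{l=0\}$. Hence
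\begin{equation}\label{eq:flow}
\dot a=\dot z=0\quad\text{a.e.\ on }\{a\ne F\}.
\end{equation}
So $\min\{a,M\}$ has zero derivative a.e.\ where $F\ge M$, and $\max\{a,M\}$ has zero derivative a.e.\ where $F\le M$. With $F\ge0$ and \eqref{eq:flow}, this gives (i) and (ii).

If (iii) fails, then $l(t)=l(0)+\int_0^tF>0$. Since $l(T)=0$, there is a first zero $t_2>t$ of $l$. On $(t,t_2)$ we have $\dot a=0$, hence $a=0$ and $\dot l=F\ge0$. This contradicts $l(t_2)=0$.
\end{proof}

\subsection{Loads without a KKT point}

For $0\ne q\in L^2(I,Q)$, the \emph{starting time} $t_0\in[0,T)$ is the largest $t$ such that $q=0$ a.e.\ in $(0,t)$. We say that $q$ has an \emph{initial direction} if there is a nondecreasing function $\theta\colon(t_0,T)\to(0,\infty)$ with
\[
q(t)/\theta(t)\to q_0\ne0\quad\text{in }Q\text{ as }t\downarrow t_0 .
\]
Limits are taken outside a null set of times. Every load of the form $t^kq_0+o(t^k)$ with $k\ge0$ and $q_0\ne0$ has an initial direction, and hence so does every nonzero load that is analytic on $I$. The condition says nothing about the size of $q$ or its later behaviour.

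\begin{theorem}\label{thm:non}
Assume \eqref{eq:R}. Let $\varphi_0$ be a notch, let $q\ne0$, and suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] $q$ has an initial direction;
\item[\textup{(b)}] $\varphi_0$ is steep and $q(t)$ has a limit in $Q$ as $t\downarrow t_0$.
\end{enumerate}
Then $\NLP$ has no KKT point and no local minimizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:KKT} it suffices to exclude KKT points, so suppose there is one. Choose a disc $B\Subset\Omega$ on which $m_0=0$. Choose $\delta>0$ and a connected open set $\Omega'$ with $B\subset\Omega'\Subset\Omega$ such that $K=\Omega'\cap\{m_0>\delta\}$ has positive measure. In case (b), take $\delta$ as in Definition~\ref{def:notch}. Below, (i)--(iii) refer to Proposition~\ref{prop:point}.

\emph{Case \textup{(a)}.}
By (i) and (ii) with $M=0$, we have $0\le a(t)\le m_0$ for $t\le t_0$. In particular, $a(t_0)$ is bounded and vanishes in $B$. By Lemma~\ref{lem:force}(b), the function $F[\varphi(t_0),q_0]\ge0$ does not vanish identically in $B$. By Lemma~\ref{lem:force}(a), it is the uniform limit of $F(t)/\theta(t)^2$ on $\Omega'$ as $t\downarrow t_0$. After shrinking $B$, we find $c_0,c_1>0$ and $t_1\in(t_0,T)$ such that
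\[
F(t)\ge c_0\theta(t)^2\ \text{ in }B,\qquad F(t)\le c_1\theta(t)^2\ \text{ in }\Omega',\qquad\text{for a.e.\ }t\in(t_0,t_1).
\]
Let $t\in(t_0,t_1)$. Since $\theta$ is nondecreasing, (i) on the interval $[t,t_1]$ gives
\begin{equation}\label{eq:min}
\min\{a(t),c_0\theta(t)^2\}=\min\{a(t_1),c_0\theta(t)^2\}\quad\text{a.e.\ in }B,
\end{equation}
with an exceptional set independent of $t$. At a point of $B$ where $a(t_1)=0$, we would get $a=0$ on $[0,t_1]$, contrary to (iii). Hence $a(t_1)>0$ a.e.\ in $B$. The left hand side of \eqref{eq:min} tends to $0$ as $t\downarrow t_0$, so $\theta(t)\to0$.

By (ii), $a(t)=m_0$ and $z(t)=0$ a.e.\ in $\Omega'\cap\{m_0>c_1\theta(t)^2\}$. Together with $a\ge0$, \eqref{eq:z} and \eqref{eq:min}, this gives
\[
\frac{Az(t)}{\theta(t)^2}\ \ge\ h_t:=\chi_B\min\Bigl\{c_0,\frac{a(t_1)}{\theta(t)^2}\Bigr\}-c_1\chi_{\{0<m_0\le c_1\theta(t)^2\}}\quad\text{in }\Omega' .
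\]
By dominated convergence, $h_t\to c_0\chi_B$ in $L^2(\Omega')$ as $t\downarrow t_0$. Let $\mathcal G$ be the inverse of $A$ on $H^1_0(\Omega')$. Since $z(t)\ge0$, the weak maximum principle gives $z(t)\ge\theta(t)^2\mathcal Gh_t$. But $z(t)=0$ a.e.\ in $K$ for $t$ close to $t_0$. Therefore
\[
0\ge\lim_{t\downarrow t_0}\int_K\mathcal Gh_t=c_0\int_K\mathcal G\chi_B .
\]
This is impossible, because $\mathcal G\chi_B>0$ in $\Omega'$ by the strong maximum principle.

\emph{Case \textup{(b)}.}
If the limit is nonzero, case (a) applies with $\theta=1$. Otherwise, choose $t_1>t_0$ such that $q$ is essentially bounded on $(0,t_1)$ and $F\le\delta$ a.e.\ in $(0,t_1)\times\Omega'$. Let $t\le t_1$. By (i) and (ii), $a(t)$ is locally bounded in $\Omega$. Moreover, $a(t)=m_0$ and $z(t)=0$ a.e.\ in $K$, while $a(t)\ge0=m_0$ a.e.\ in $\Omega'\setminus K$. So $z(t)$ is a nonnegative supersolution for $A$ in $\Omega'$ with interior zeros. By the strong maximum principle it vanishes in $\Omega'$.

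Hence $a(t)=0$ in $B$ for all $t\le t_1$. By (iii), $F=0$ a.e.\ in $(0,t_1)\times B$. Lemma~\ref{lem:force}(b) gives $q=0$ a.e.\ in $(0,t_1)$, contrary to the definition of $t_0$.
\end{proof}

\begin{remark}
The obstruction is not caused by the lack of causality. The usual quasi-static complementarity system has
\[
Av-F\ge0,\qquad\langle Av-F,w\rangle=0
\]
in place of \eqref{eq:KKT}. Under the assumptions of Theorem~\ref{thm:non}, it has no solution in $Y^s$ with $\varphi\ge0$ either. To see this, use $\rho=\langle Av-F,\psi\rangle\in H^1(I)$ in the proof of \eqref{eq:adot}. Then \eqref{eq:flow} follows from $(a-F)w=0$, and \textup{(iii)} follows from $0\le F\le a$. The rest of the proof is unchanged.
\end{remark}

\section{Existence of a minimizer for $s<3/2$}\label{sec:ex}

We now show that the exponent in Theorem~\ref{thm:non} cannot be lowered. We discretize in time and bound the discrete rates in $L^2(I,H^s)$, uniformly in the step size.

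\subsection{Assumptions and elastic estimates}

Throughout this section we assume:
\begin{enumerate}
\item[(S1)] $\partial\Omega$ is smooth, and $\Gamma_D$, $\Gamma_N$ are complementary unions of its components.
\item[(S2)] $\varphi_0$ is stable and $m_0\in BV(\Omega)$.
\item[(S3)] $q\colon I\to C^1(\Gamma_N;\R^2)$ is Lipschitz and $q(0)=0$.
\end{enumerate}
Traction-free parts of the boundary are included by letting $q$ vanish there. We put $\eta=\max_I\|q(t)\|_Q$. The phrase ``$\eta$ is small'' means $\eta\le\eta_0$, where $\eta_0>0$ depends only on $\Omega,\Gamma_D,\kappa,\mu,\lambda$.

For measurable $\gamma$ with $\kappa\le\gamma\le1$, a symmetric matrix field $S$ and $\tilde q\in Q$, let $u\in V_u$ solve
\begin{equation}\label{eq:el}
\int_\Omega\gamma\,\CC e(u):e(\psi)=\int_\Omega S:e(\psi)+(\tilde q,\psi)_{\Gamma_N}\quad\text{for all }\psi\in V_u .
\end{equation}
By \cite{HMW}, there are $p\in(2,4)$ and $C$, depending only on $\Omega,\Gamma_D,\kappa,\mu,\lambda$, such that
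$\|u\|_{W^{1,p}}\le C(\|S\|_p+\|\tilde q\|_Q)$.
We fix this $p$ and put $r=p/2\in(1,2)$. Let $0\le\varphi_i\le1$ and $\|q_i\|_Q\le\eta$. Applying the estimate to $u[\varphi_i,q_i]$ and to their difference gives
\begin{equation}\label{eq:Flip}
\begin{gathered}
\|u[\varphi_i,q_i]\|_{W^{1,p}}\le C\eta,\\
\|F[\varphi_1,q_1]-F[\varphi_2,q_2]\|_r\le C\eta^2\|\varphi_1-\varphi_2\|_\infty+C\eta\|q_1-q_2\|_Q .
\end{gathered}
\end{equation}
Recall that $W^{1,p}(\Omega)$ is an algebra whose elements are multipliers of $H^1(\Omega)$.

\begin{lemma}\label{lem:el}
Let $\gamma\in W^{1,p}(\Omega)$ and $\rho\in\{2,p\}$. The solution of \eqref{eq:el} satisfies
$\|u\|_{W^{2,\rho}}\le C(\|S\|_{W^{1,\rho}}+\|\tilde q\|_{C^1})$,
where $C$ depends on $\gamma$ only through a bound for $\|\gamma\|_{W^{1,p}}$.
\end{lemma}

\begin{proof}
Testing with $\psi/\gamma$ shows that
\[
-\dv\CC e(u)=\gamma^{-1}\bigl(\CC e(u)\nabla\gamma-\dv S\bigr)\ \text{ in }\Omega,\qquad
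\CC e(u)n=\gamma^{-1}(\tilde q+Sn)\ \text{ on }\Gamma_N .
\]
The boundary datum is the trace of a $W^{1,\rho}$ function. Suppose that $e(u)\in L^\sigma$ with $2\le\sigma\le\infty$, and let $1/\tilde\sigma=1/\sigma+1/p$. By (S1), the regularity theory for the Lam\'e system with constant coefficients \cite{ADN} gives $u\in W^{2,\min\{\rho,\tilde\sigma\}}$, with the corresponding estimate. As long as $\tilde\sigma<2$, Sobolev's embedding then lowers $1/\sigma$ by $1/2-1/p$. Starting from $\sigma=2$, finitely many steps give $u\in H^2$. If $\rho=p$, one more step gives $e(u)\in L^\infty$, and a last one gives $u\in W^{2,p}$.
\end{proof}

\subsection{The time-discrete complementarity system}

Let $N\ge2$, $\tau=T/N$ and $q^k=q(k\tau)$. We minimize
\[
\tau\sum_{k=1}^NE(q^k,u^k,\varphi^k)\quad\text{over }u^k\in V_u,\ \varphi^k\in H^1(\Omega),\quad
\varphi_0=:\varphi^0\ge\varphi^1\ge\dots\ge\varphi^N .
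\]
Replacing each $\varphi^k$ by its positive part preserves the constraints and does not increase the energy. So the direct method gives a minimizer with $0\le\varphi^k\le1$ and $u^k=u[\varphi^k,q^k]$. Put $u^0=0$, $v^k=1-\varphi^k$, $F^k=F[\varphi^k,q^k]$ and
\[
w^k=\frac{\varphi^{k-1}-\varphi^k}\tau,\qquad b^k=\frac{F^k-F^{k-1}}\tau,\qquad
l^k=\tau\sum_{j=k}^N(Av^j-F^j).
\]
Since $e(u^k)\in L^p$, the energy with the $u^k$ frozen is a continuous quadratic function of $(w^k)\in H^1(\Omega)^N$. Its optimality conditions on the cone $w^k\ge0$ are $l^k\ge0$ in $H^1(\Omega)^*$ and $\langle l^k,w^k\rangle=0$.

Define the $N\times N$ matrix $\sM$ by
\[
(\sM y)^k=\tau^{-2}(2y^k-y^{k-1}-y^{k+1}),\qquad y^0:=y^1,\quad y^{N+1}:=0 .
\]
It is symmetric and positive definite with nonpositive off-diagonal entries, so $\sM^{-1}$ has nonnegative entries. Also $\sum_k(\sM y)^k=\tau^{-2}y^N$. Since $F^0=0$ and $Av^0=m_0$, we have
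\begin{equation}\label{eq:M}
Aw^k-(\sM l)^k=G^k,\qquad w^k\ge0,\quad l^k\ge0,\quad\langle l^k,w^k\rangle=0\qquad(1\le k\le N)
\end{equation}
with
\begin{equation}\label{eq:G}
G^k=b^k-\delta_{k1}\,m_0/\tau .
\end{equation}
The next two lemmas concern \eqref{eq:M} with arbitrary data $G$.

\begin{lemma}\label{lem:LS}
Let $X$ be $\Omega$ or a flat two-dimensional torus, and let $G\in L^\rho(X)^N$ with $1<\rho\le2$. Then \eqref{eq:M} has exactly one solution with $w^k\in H^1(X)$ and $l^k\in H^1(X)^*$. It satisfies $w^k\in W^{2,\rho}(X)$, $l^k\in L^\rho(X)$ and $Aw^k\le(G^k)^+$.
\end{lemma}

\begin{proof}
The system characterizes the minimizer of the coercive, strictly convex functional $\frac12\langle\sM^{-1}Aw,w\rangle-\langle\sM^{-1}G,w\rangle$ over $w\ge0$. Let $0\le\psi\in H^1(X)$ and $\psi_\delta=\min\{\psi,w^k/\delta\}$. Then $\langle l^k,\psi_\delta\rangle=0$, and so $\langle(\sM l)^k,\psi_\delta\rangle\le0$. Therefore
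\[
\int_{\{\psi<w^k/\delta\}}\nabla w^k\cdot\nabla\psi+\int w^k\psi_\delta
\le\langle Aw^k,\psi_\delta\rangle\le\int(G^k)^+\psi .
\]
As $\delta\to0$ we get $Aw^k\le(G^k)^+$. Hence $\sM l\le G^-$ and $0\le l\le\sM^{-1}G^-$. So $l^k\in L^\rho$, and elliptic regularity gives $w^k\in W^{2,\rho}$.
\end{proof}

For a family $y=(y^k)$ of functions on $X$ we write $\tot{y}=\tau\sum_k\int_Xy^k$. Products and inequalities of families are understood componentwise.

\begin{lemma}\label{lem:comp}
Let $X$ be a flat torus. Let $(w,l)$ and $(\hat w,\hat l)$ solve \eqref{eq:M} with data $G\le\hat G$ in $L^2(X)^N$, and put $Z=\hat w-w$. Then $Z\ge0$, $AZ^k\ge0$ a.e.\ on $\{w^k>0\}$, and
\[
\tot{Z}\le\tot{\hat G-G},\qquad \tau\sum_k\|Z^k\|_{H^1}^2\le\tot{\hat G^+Z}.
\]
\end{lemma}

\begin{proof}
Put $y=l-\hat l$. Then
\begin{equation}\label{eq:diff}
AZ+\sM y=\hat G-G\ge0,\qquad Z^ky^k=\hat w^kl^k+w^k\hat l^k\ge0 .
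\end{equation}
Let $\chi^k$ be the indicator of $\{Z^k<0\}\cup\{y^k<0\}$. On this set both $Z^k$ and $y^k$ are nonpositive. The signs of the entries of $\sM$ give $\chi^k(\sM y)^k\le-(\sM y^-)^k$. Hence $\sum_k\chi^k(\sM y)^k\le0$, and so $\sum_k\chi^kAZ^k\ge0$. On the other hand, $AZ^k=0$ a.e.\ on $\{Z^k=0\}$, so Kato's inequality gives
\[
\int\chi^kAZ^k=\int_{\{Z^k<0\}}AZ^k\le-\int(Z^k)^- .
\]
It follows that $Z\ge0$.

On $\{y^k<0\}$ we now have $Z^k=0$, hence $AZ^k=0$ and $(\sM y)^k\ge0$ a.e. With the scalar product of $\R^N$, this yields $0\le y^-\cdot\sM y\le-y^-\cdot\sM y^-$. So $y\ge0$. Summing and integrating \eqref{eq:diff} gives the bound for $\tot Z$.

On $\{w^k>0\}$ we have $0\le y^k\le l^k=0$. Hence $(\sM y)^k\le0$ and $AZ^k\ge0$ there. Finally, by Lemma~\ref{lem:LS},
\[
\|Z^k\|_{H^1}^2=\int Z^kA\hat w^k-\int w^kAZ^k\le\int(\hat G^k)^+Z^k .\qedhere
\]
\end{proof}

The last inequality bounds the square of the $H^1$ distance by an expression that is linear in $Z$. Applied to translations, it will give almost half a derivative.

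\subsection{Uniform estimates}

We return to the discrete minimizer. From now on, constants may depend on all data, but not on $N$ or $k$.

\begin{lemma}\label{lem:unif}
If $\eta$ is small, then $w^k\in H^2(\Omega)$, $\partial_nw^k=0$, $l^k\in L^2(\Omega)$, and
\begin{equation}\label{eq:unif}
\|w^k\|_\infty+\|w^k\|_{H^1}+\|\Delta w^k\|_1+\|b^k\|_{H^1}\le C .
\end{equation}
\end{lemma}

\begin{proof}
Since $m_0\ge0$, Lemma~\ref{lem:LS} gives $Aw^k\le|b^k|$, and so $0\le w^k\le A^{-1}|b^k|$. By \eqref{eq:Flip},
\[
\|w^k\|_\infty\le C_1\|b^k\|_r\le C_2\eta^2\|w^k\|_\infty+C,
\]
where $C_1$ and $C_2$ depend only on $\Omega,\Gamma_D,\kappa,\mu,\lambda$. For small $\eta$ this bounds $\|w^k\|_\infty$ and $\|b^k\|_r$. Then $\|w^k\|_{H^1}^2\le\int|b^k|w^k\le C$. Since $\int Aw^k=\int w^k\ge0$, we also have $\|Aw^k\|_1\le2\|b^k\|_1\le C$.

Next, $Av^N=F^N+l^N/\tau\ge0$, and
\[
Av^k=m_0+\tau\sum_{j\le k}Aw^j=Av^N-\tau\sum_{j>k}Aw^j .
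\]
Hence $|Av^k|\le m_0+\tau\sum_j|b^j|$. So $\varphi^k$ is bounded in $W^{2,r}\hookrightarrow W^{1,p}$, and Lemma~\ref{lem:el} bounds $u^k$ in $W^{2,p}$. The quotient $d^k=(u^k-u^{k-1})/\tau$ solves \eqref{eq:el} with
\[
\gamma=g_\kappa(\varphi^k),\qquad S=(1-\kappa)(\varphi^k+\varphi^{k-1})\,w^k\,\CC e(u^{k-1}),\qquad\tilde q=(q^k-q^{k-1})/\tau .
\]
Here $S$ is bounded in $H^1$, so Lemma~\ref{lem:el} bounds $d^k$ in $H^2$. Thus
\[
b^k=(1-\kappa)\bigl(\varphi^{k-1}\,\CC e(u^k+u^{k-1}):e(d^k)-w^k\,\CC e(u^k):e(u^k)\bigr)
\]
is bounded in $H^1$. The remaining claims follow from Lemma~\ref{lem:LS} with $\rho=2$.
\end{proof}

\begin{proposition}\label{prop:frac}
If $\eta$ is small, then $\tau\sum_k\|w^k\|_{H^s(\Omega)}^2\le C_s$ for every $1<s<3/2$.
\end{proposition}

\begin{proof}
By compactness it suffices to prove the estimate near each $x_0\in\overline\Omega$.

\emph{Step 1: reduction to a disc.}
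We claim that we may work on a disc $B$ centred at $x_0$, on which $w^k\in H^2$, $l^k\in L^2$, $0\le m_0\in L^\infty\cap BV$, and \eqref{eq:M}, \eqref{eq:G} and \eqref{eq:unif} hold, the first two pointwise a.e. This is clear for interior points.

If $x_0\in\partial\Omega$, let $\Psi$ be a conformal map of a half disc onto a neighbourhood of $x_0$ in $\Omega$ that takes the diameter into $\partial\Omega$ and the centre to $x_0$. By the Riemann mapping theorem and the Kellogg--Warschawski theorem, $\Psi$ can be chosen to be a smooth diffeomorphism up to the boundary. With $J=|\Psi'|^2$, the functions
\[
w^k\circ\Psi,\qquad J\,l^k\circ\Psi,\qquad J\,(b^k-w^k)\circ\Psi+w^k\circ\Psi,\qquad J\,m_0\circ\Psi
\]
satisfy the same relations as $w^k,l^k,b^k,m_0$. The Neumann condition on the diameter is preserved. Even reflection therefore gives the claim.

\emph{Step 2: cutoff.}
Embed $B$ in a large flat torus $X$. Take $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ near the centre. Then $W=\zeta^2w$ and $\zeta^2l$ solve \eqref{eq:M} on $X$ with the data
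\[
H^k=\beta^k-\delta_{k1}\zeta^2m_0/\tau,\qquad
\beta^k=\zeta^2b^k-4\zeta\nabla\zeta\cdot\nabla w^k-w^k\Delta(\zeta^2).
\]
By \eqref{eq:unif}, $\|\beta^k\|_2\le C$. Fix $\sigma\in(0,1)$, and let a subscript $h$ denote translation by a vector $h$ with $|h|\le\frac12$. We claim that
\begin{equation}\label{eq:transl}
\tot{\,|\beta_h-\beta|\,}+\tot{\,|H_h-H|\,}\le C|h|^\sigma .
\end{equation}
The functions $\zeta^2b^k$, $w^k\Delta(\zeta^2)$ and $\zeta^2m_0$ are bounded in $BV$, and the factor $1/\tau$ cancels against the weight in $\tot{\cdot}$. For the remaining term, take $\tilde\zeta\in C_c^\infty(B)$ equal to one near $\supp\zeta$. Then $\nabla(\tilde\zeta w^k)$ is the convolution of $\Delta(\tilde\zeta w^k)$, which is bounded in $L^1$, with $x/(2\pi|x|^2)$. The local $L^1$ modulus of continuity of this kernel is $O(|h|\log(1/|h|))$. This proves \eqref{eq:transl}.

\emph{Step 3: comparison.}
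Let $\hat W$ solve \eqref{eq:M} with the data $\hat H=\max\{H,H_h\}$, and put $Z=\hat W-W$. Since $m_0\ge0$, we have $\hat H^+\le|\beta|+|\beta_h-\beta|$. Lemmas~\ref{lem:LS} and~\ref{lem:comp} give $0\le Z\le\hat W\le A^{-1}\hat H^+\le C$ and
\begin{equation}\label{eq:Z}
\tot Z\le C|h|^\sigma,\qquad \tau\sum_k\|Z^k\|_{H^1}^2\le\tot{\,|\beta|Z\,}+C|h|^\sigma .
\end{equation}
Put $\omega^k=(1+|b^k|)\chi_B$. Then $|\beta^k|\le C(\omega^k+\zeta^2|\nabla w^k|^2)$. The functions $\omega^k$ are bounded in $L^{1/(1-\sigma)}$. Since $Z$ is bounded, H\"older's inequality gives
\begin{equation}\label{eq:omega}
\tot{\omega Z}\le C\tot{Z}^\sigma\le C|h|^{\sigma^2}.
\end{equation}

For the gradient term we drop the index $k$ and consider $\psi=\zeta^2w^2\in H^2(X)$. Where $w^k>0$ we have $l^k=0$, and hence $-\Delta w\le Aw\le|b|$. With \eqref{eq:unif} and Young's inequality,
\[
A\psi=\psi-2\zeta^2|\nabla w|^2-2\zeta^2w\Delta w-8\zeta w\nabla\zeta\cdot\nabla w-w^2\Delta(\zeta^2)
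\le-\zeta^2|\nabla w|^2+C\omega .
\]
By Lemma~\ref{lem:comp}, $AZ\ge0$ a.e.\ on $\{W>0\}=\{\psi>0\}$. So $0\le\int\psi AZ=\int ZA\psi$, and therefore
\[
\int\zeta^2|\nabla w|^2Z\le C\int\omega Z .
\]
Together with \eqref{eq:Z} and \eqref{eq:omega}, this gives $\tau\sum_k\|\hat W^k-W^k\|_{H^1}^2\le C|h|^{\sigma^2}$.

\emph{Step 4: conclusion.}
By uniqueness, $\hat W-W_h$ is the translate by $h$ of the family $Z$ that belongs to $-h$. It obeys the same bound, and so
\[
\tau\sum_k\|W^k_h-W^k\|_{H^1}^2\le C|h|^{\sigma^2}.
\]
The squared $H^s$ norm of $W^k$ is equivalent to
\[
\|W^k\|_{H^1}^2+\int_{|h|\le1/2}|h|^{-2s}\|W_h^k-W^k\|_{H^1}^2\,\mathrm dh .
\]
This proves the estimate for $s<1+\sigma^2/2$, and $\sigma<1$ was arbitrary.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:ex}
There is $\eta_0=\eta_0(\Omega,\Gamma_D,\kappa,\mu,\lambda)>0$ with the following property. Assume \textup{(S1)--(S3)} and $\max_I\|q(t)\|_Q\le\eta_0$. Then, for every $1<s<3/2$, $\NLP$ has exactly one KKT point. It is the global minimizer and does not depend on $s$.
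\end{theorem}

\begin{proof}
By Proposition~\ref{prop:frac}, the piecewise affine interpolants of $(\varphi^k)$ are bounded in $H^1(I,H^s)$ for every $s<3/2$. A subsequence converges weakly in all these spaces to a function $\varphi$ with $\varphi(0)=\varphi_0$ and $\dot\varphi\le0$. By the Arzel\`a--Ascoli theorem, it also converges in $C(I,H^s)$ for every $s<3/2$. Put $u(t)=u[\varphi(t),q(t)]$.

The reduced energy $\mathcal E(q,\psi)=\min_{\tilde u}E(q,\tilde u,\psi)$ is continuous on $Q\times H^s$. For any feasible $(\tilde u,\psi)\in Y^s$, discrete minimality gives
\[
\tau\sum_k\mathcal E(q^k,\varphi^k)\le\tau\sum_k\mathcal E(q^k,\psi(k\tau)).
\]
In the limit, $f(u,\varphi)\le\int_I\mathcal E(q,\psi)\dt\le f(\tilde u,\psi)$. So $(u,\varphi)$ is a global minimizer, and a KKT point by Lemma~\ref{lem:KKT}.

Now let $(u,\varphi)$ and $(\tilde u,\psi)$ be any two KKT points, and put $d=\tilde u-u$ and $\Phi=\psi-\varphi$. Both phase-fields take values in $[0,1]$. The equation for $u$ and the convexity of $g_\kappa$ give, for a.e.\ $t$,
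\begin{align*}
E(q,\tilde u,\psi)-E(q,u,\varphi)\ge{}&\langle F-Av,\Phi\rangle+\frac12\|\Phi\|_{H^1}^2+\frac\kappa2\int_\Omega\CC e(d):e(d)\\
&+\int_\Omega\bigl(g_\kappa(\psi)-g_\kappa(\varphi)\bigr)\CC e(u):e(d).
\end{align*}
By \eqref{eq:Flip} and $H^1\hookrightarrow L^{2p/(p-2)}$, the modulus of the last term is at most $C\eta\|\Phi\|_{H^1}\|d\|_{H^1}$, with $C$ depending only on $\Omega,\Gamma_D,\kappa,\mu,\lambda$. By \eqref{eq:parts} and \eqref{eq:KKT}, the time integral of the first term equals $\int_I\langle l,-\dot\psi\rangle\dt\ge0$. For small $\eta$, Korn's inequality therefore gives
\[
f(\tilde u,\psi)-f(u,\varphi)\ge c\int_I\bigl(\|\Phi\|_{H^1}^2+\|d\|_{H^1}^2\bigr)\dt
\]
with $c>0$. Exchanging the two points and adding shows that they coincide.
\end{proof}

\section{The threshold and the upper level NLP}\label{sec:upper}

Theorems~\ref{thm:non} and~\ref{thm:ex} apply simultaneously to the following data.

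\begin{corollary}\label{cor:threshold}
Assume \textup{(S1)--(S3)} and $0<\max_I\|q(t)\|_Q\le\eta_0$. Let $\varphi_0$ be a notch, and suppose that it is steep or that $q$ has an initial direction. For $1<s\le2$ the following are equivalent: $\NLP$ has a global minimizer; $\NLP$ has a KKT point; $s<3/2$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:KKT} with Theorems~\ref{thm:non} and~\ref{thm:ex}. Note that (S3) implies $q\in H^1(I,Q)$.
\end{proof}

A concrete example is an annulus with the notch \eqref{eq:example}, clamped on the inner circle and pulled on the outer circle by $q(t)=\eta_0\,t\,n/(T|\Gamma_N|^{1/2})$.

The upper level problem of \cite[Section~5]{KLSW} is posed with $s=2$. Its constraints are (KKT\,1)--(KKT\,4). The complementarity condition (KKT\,5) is omitted, and it is proposed to check it after the problem has been solved. For a steep notch, the outcome of this check is known in advance for a large class of controls.

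\begin{corollary}\label{cor:control}
Let $\varphi_0$ be a steep notch in a bounded Lipschitz domain. Let $q\ne0$ have a right limit at its starting time; for instance, let $q$ be continuous, piecewise constant or of bounded variation in time. Then every feasible point of the upper level problem with control $q$ violates \textup{(KKT\,5)}. If \textup{(KKT\,5)} is added to the constraints, the only feasible control in $C(I,Q)$ is $q=0$.
\end{corollary}

\begin{proof}
A feasible point that satisfies (KKT\,5) is a KKT point of $\NLP$ with $s=2$. This is excluded by Theorem~\ref{thm:non}(b). For $q=0$, the pair $(0,\varphi_0)$ is a KKT point.
\end{proof}

\section{Conclusions}\label{sec:concl}

The KKT system of the space-time model is a valid necessary condition for all $1<s\le2$. For a notched body, however, it has no solution once $s\ge3/2$, under the mild conditions on the load in Theorem~\ref{thm:non}. This includes the space used in \cite{KLSW}. For $1<s<3/2$ the system is uniquely solvable under (S1)--(S3) and for small loads. So, for the data of Corollary~\ref{cor:threshold}, the spaces $Y^s$ that contain a solution are exactly those with $s<3/2$.

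Some cases remain open. The nonexistence theorem does not cover the intact body $\varphi_0\equiv1$, nor all controls in $L^2(I,Q)$. The existence theorem does not cover large loads, nonsmooth domains, or Dirichlet and Neumann boundaries that meet.

\end{document}
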